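# Subexponential Strong Mixing Can Hide Almost Every Edge of a Sparse Precision Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the dimension may be in the model behind the inverse principal orthogonal decomposition (IPOD) of Tang, Fan and Kong. Each of $T$ observations is a $p$-dimensional Gaussian vector with a fixed number of pervasive factors and a sparse idiosyncratic precision matrix. The observations form a stationary sequence, not necessarily jointly Gaussian, with strong mixing coefficients at most $\exp(-C_0n^\gamma)$. For $0<\gamma<1$, we show that the critical order of $\log p$ under the normalized Frobenius loss is $T^\gamma$. Above a constant multiple of $T^\gamma$, we construct models whose graph is a matching with partial correlations $1/\sqrt2$, and over which no estimator is asymptotically better than a fixed diagonal matrix. Below a smaller constant multiple, and for $p\ge T$, a median-of-means version of IPOD attains the rates known for independent data. The obstruction is collective: if the matched pairs are observed directly and evolve independently of one another, almost all of them can be found as soon as $\log p=o(T)$. Our example comes from a move-to-front Markov chain on flags of binary subspaces.

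**Key words:** Frobenius loss, high-dimensional time series, latent Gaussian graphical model, minimax lower bound, strong mixing.

## 1 Introduction

Graphical models are often fitted to data recorded over time, such as asset returns or repeated biological measurements. Two features of these data complicate the estimation of the precision matrix. A few latent variables may affect all coordinates, and successive observations are dependent. Theory usually describes the first feature by a factor model and the second by a mixing condition. It is therefore useful to know how many variables these assumptions can support.

For independent data without factors, the CLIME estimator of [5] has errors governed by $\sqrt{(\log p)/T}$, and optimal rates are given in [6]. Factors are removed by principal components in [9], and [10] combines this step with CLIME and a general pilot estimator of the covariance matrix. Tang, Fan and Kong [16] study the combination, under the name IPOD, for Gaussian observations with strong mixing coefficients at most $\exp(-C_0n^\gamma)$. Their error bounds require
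$$(\log p)^{5+6/\gamma}=o(T).$$
The Bernstein inequality of [13], which underlies their analysis, gives the usual entrywise rate for the sample covariance matrix when $(\log p)^{1+2/\gamma}=o(T)$. Rates under other descriptions of temporal dependence are obtained in [7] and [14]. These works do not say whether the mixing condition itself limits the dimension.

The question is least clear for losses that average over the variables, such as the normalized Frobenius loss and the false negative rate used in [16]. Restrictions on $p$ enter the proofs through a union bound, which guards against an unusual path of some pair of coordinates. A few unusual pairs do not affect an averaged loss. One might thus expect most of the graph to remain estimable whenever $\log p=o(T)$.

In this study, we show that this expectation is wrong for every $0<\gamma<1$. Our contribution has two parts. First, when $\log p$ exceeds a constant multiple of $T^\gamma$, we construct models satisfying the assumptions of [16] on the distribution in which almost all edges are hidden at once. The graphs have degree one, the edges are strong, and revealing the factors does not help. We also prove that these graphs cannot be hidden by a process with independently evolving pairs when $\log p=o(T)$. We know of no earlier published lower bound of this kind for an averaged loss. Second, for a fixed number of pervasive factors and $p\ge T$, we show that a modified IPOD attains the rates for independent data whenever $\log p$ is below a small multiple of $T^\gamma$. This part assembles known tools, and shows that the lower bound has the right order.

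As in [16], each observation is Gaussian, but the sequence need not be jointly Gaussian. Our example uses this freedom. We do not treat $\gamma\ge1$.

Section 2 gives the model, the estimator and the main results. Section 3 constructs the example. The conditions are listed in Appendix A, and the proofs are in Appendix B.

## 2 The dimension limit and main results

### 2.1 Model setting and method

We observe $\mathbf y_1,\dots,\mathbf y_T$ from a stationary process $(\mathbf y_t,\mathbf f_t)_{t\in\mathbb Z}$ such that, for each $t$,
$$\mathbf y_t=\mathbf B\mathbf f_t+\boldsymbol\varepsilon_t,\qquad \mathbf f_t\sim N(\mathbf 0,I_K),\qquad \boldsymbol\varepsilon_t\sim N(\mathbf 0,\boldsymbol\Omega_\varepsilon^{-1}),\tag{2.1}$$
with $\boldsymbol\varepsilon_t$ independent of $\mathbf f_t$. Put $\boldsymbol\Sigma_\varepsilon=\boldsymbol\Omega_\varepsilon^{-1}$, $\boldsymbol\Sigma=\mathbf B\mathbf B'+\boldsymbol\Sigma_\varepsilon$ and $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. We write $|\cdot|_1$ and $|\cdot|_\infty$ for the elementwise norms, $\|\cdot\|_1$ for the largest absolute column sum, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The sparsity class of [5, 16] is
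$$\mathcal U(q,s_p)=\Big\{\boldsymbol\Omega_\varepsilon=(\omega_{ij})\succ0:\ \|\boldsymbol\Omega_\varepsilon\|_1\le M,\ \max_i\sum_j|\omega_{ij}|^q\le s_p\Big\},\qquad 0\le q<1 .$$
The matrix $\boldsymbol\Omega_\varepsilon-\boldsymbol\Omega$ has rank at most $K$ and lies between $0$ and $\boldsymbol\Omega_\varepsilon$ in the semidefinite order. Hence
$$\|\boldsymbol\Omega_\varepsilon-\boldsymbol\Omega\|_F\le\sqrt K\,\|\boldsymbol\Omega_\varepsilon\|_2.\tag{2.2}$$
For an estimated graph, FN is the fraction of edges of $\boldsymbol\Omega_\varepsilon$ that it omits, and FP is the fraction of non-edges that it includes.

The lower bound uses a simple family of matrices. Let $N=\lfloor p/2\rfloor$. For a permutation $\sigma$ of $\{1,\dots,N\}$, let $\boldsymbol\Omega_\sigma$ have the block
$$\begin{pmatrix}2&-1\\-1&1\end{pmatrix}$$
on each pair of coordinates $(i,N+\sigma(i))$. If $p$ is odd, its last diagonal entry is $1$. All other entries are zero. The eigenvalues of $\boldsymbol\Omega_\sigma$ lie in $[1/3,3]$, and $\boldsymbol\Omega_\sigma\in\mathcal U(q,s_p)$ whenever $M,s_p\ge3$.

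For the upper bound we replace the sample covariance matrix in IPOD by a median of block means. Such medians are used for mixing data in [11] and as pilot estimators in [1]. The Cantor-like placement of the blocks is taken from [12, 13]. Set
$$\delta=\sqrt{\frac{\log p}{T}},\qquad k_0=\lceil\log_2(12\log p)\rceil,\qquad a_k=\big\lceil(3\cdot2^k/C_0)^{1/\gamma}\big\rceil .$$
A pattern of level $0$ is a block of $\lfloor T/2^{k_0+1}\rfloor$ consecutive times. A pattern of level $k$ consists of two patterns of level $k-1$ with $a_k$ unused times between them. Place a pattern of level $k_0$ in $\{1,\dots,T\}$. Let $\widetilde\Sigma_{ij}$ be the median of the averages of $y_{ti}y_{tj}$ over its $2^{k_0}$ blocks.

Let $\widetilde{\mathbf L}$ be the part of the spectral decomposition of $\widetilde{\boldsymbol\Sigma}$ with eigenvalues above $p\sqrt\delta$, and put $\widetilde{\boldsymbol\Sigma}_\varepsilon=\widetilde{\boldsymbol\Sigma}-\widetilde{\mathbf L}$. We solve the CLIME problem
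$$\min_{\mathbf A}|\mathbf A|_1\quad\text{subject to}\quad|\widetilde{\boldsymbol\Sigma}_\varepsilon\mathbf A-I_p|_\infty\le\lambda.\tag{2.3}$$
As in [5], we symmetrize the solution by keeping whichever of $A_{ij}$ and $A_{ji}$ has the smaller magnitude. The result is denoted by $\widetilde{\boldsymbol\Omega}_\varepsilon$.

### 2.2 Main results

Throughout, $0<\gamma<1$ and $C_0>0$ are fixed. We write $\alpha(n)$ for the strong mixing coefficient at lag $n$. We write $\rho(n)$ for the largest correlation between a function of the process up to time $0$ and a function of the process from time $n$ on. Recall that $\alpha(n)\le\rho(n)$; see [3].

We begin with the probabilistic fact behind the lower bound. A process can mix quickly, uniformly in its dimension, while its coordinates follow very few different paths.

**Proposition 2.1.** *There are constants $C_1,T_0$, depending only on $\gamma$ and $C_0$, with the following property. Let $T\ge T_0$, $h=\lceil4\log_2T\rceil$ and $N\ge1$. There is a stationary process $\mathbf W_t=(W_{t1},\dots,W_{tN})$ such that:*

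*(a) for each $t$, the variables $W_{t1},\dots,W_{tN}$ are independent and uniform on $\{0,1\}^h$;*

*(b) $\rho(n)\le\exp(-C_0n^\gamma)$ for every $n\ge1$;*

*(c) given a certain random set $\mathcal C$, the $N$ paths $(W_{1i},\dots,W_{Ti})$ are independent and uniform on $\mathcal C$, and $P\{|\mathcal C|>\exp(C_1T^\gamma)\}\le\exp(-T^\gamma)$.*

When $N$ is much larger than $\exp(C_1T^\gamma)$, almost every coordinate shares its whole observed path with many others. At any single time, however, the coordinates are exactly independent. A true neighbor in the graph can be concealed among these copies, which leads to our main theorem.

**Theorem 2.1.** *There are constants $C_*,T_0$, depending only on $\gamma$ and $C_0$, with the following property. Let $T\ge T_0$ and $\log p\ge2C_*T^\gamma$, and let $\mathbf B$ be any $p\times K$ matrix. There are laws $P_\sigma$ satisfying (2.1) and Condition 1 in Appendix A, with $\boldsymbol\Omega_\varepsilon=\boldsymbol\Omega_\sigma$, such that for uniformly distributed $\sigma$ all estimators satisfy*
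$$E\big(1-p^{-1}\|\widehat{\boldsymbol\Omega}_\varepsilon-\boldsymbol\Omega_\varepsilon\|_F^2\big)_+\le\frac{17}T,\tag{2.4}$$
$$E\big(1-p^{-1}\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_F^2\big)_+\le\frac{17}T+6\sqrt{\frac Kp},\tag{2.5}$$
*and every estimated graph satisfies*
$$E(\mathrm{FN})\ge1-\frac7T-\exp(C_*T^\gamma)\,E(\mathrm{FP}).\tag{2.6}$$
*These bounds hold even if $\mathbf B$ and $\mathbf f_1,\dots,\mathbf f_T$ are known.*

By (2.4), every estimator has normalized loss at least $1-o(1)$ with probability tending to one. The diagonal part of $\boldsymbol\Omega_\sigma$ does not depend on $\sigma$ and has loss at most $1$. Thus the data give no asymptotic improvement over a fixed guess. By (2.6), a procedure that may report as many as $p^{5/4}$ edges still finds a vanishing fraction of the $N$ true ones.

The next result shows that rare events in independently evolving pairs cannot produce this behavior.

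**Proposition 2.2.** *Suppose that (2.1) and Condition 1 hold with $K=0$ and $\boldsymbol\Omega_\varepsilon=\boldsymbol\Omega_\sigma$, and that the $N$ bivariate processes $(y_{ti},y_{t,N+\sigma(i)})_{t\in\mathbb Z}$ are mutually independent. Write $\mathbf Y_j=(y_{1j},\dots,y_{Tj})'$, and let $\hat\sigma(i)$ maximize $\mathbf Y_i'\mathbf Y_{N+l}/\|\mathbf Y_{N+l}\|_2$ over $l\le N$. If $\log p=o(T)$, then $\max_iP\{\hat\sigma(i)\ne\sigma(i)\}\to0$.*

In particular, the plug-in estimator is then consistent in the normalized Frobenius loss. The example also separates strong mixing from $\beta$-mixing. Suppose that the $\beta$-mixing coefficients obeyed the bound in Condition 1, and keep every $\lceil(2\log T/C_0)^{1/\gamma}\rceil$th observation. By Berbee's coupling [2], this subsample would be within total variation distance $1/T$ of an independent one, to which Proposition 2.2 applies.

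We now turn to the other side of the threshold.

**Lemma 2.1.** *Assume (2.1) and Conditions 1–3, with $K$ fixed. There are positive constants $c_0,C,T_0$, depending only on $\gamma,C_0,K,M$, such that the following holds if $p\ge T\ge T_0$ and $\log p\le c_0T^\gamma$. The pattern of level $k_0$ fits into $\{1,\dots,T\}$, and with probability at least $1-1/p$,*
$$\operatorname{rank}(\widetilde{\mathbf L})=K,\qquad|\widetilde{\boldsymbol\Sigma}_\varepsilon-\boldsymbol\Sigma_\varepsilon|_\infty\le C\delta .$$

**Theorem 2.2.** *Under the assumptions of Lemma 2.1, let $\boldsymbol\Omega_\varepsilon\in\mathcal U(q,s_p)$ with $s_p\ge1$, and take $\lambda=MC\delta$ in (2.3). With probability at least $1-1/p$,*
$$|\widetilde{\boldsymbol\Omega}_\varepsilon-\boldsymbol\Omega_\varepsilon|_\infty\le C'\delta,\qquad\|\widetilde{\boldsymbol\Omega}_\varepsilon-\boldsymbol\Omega_\varepsilon\|_2\le C's_p\delta^{1-q},$$
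$$p^{-1}\|\widetilde{\boldsymbol\Omega}_\varepsilon-\boldsymbol\Omega_\varepsilon\|_F^2+p^{-1}\|\widetilde{\boldsymbol\Omega}_\varepsilon-\boldsymbol\Omega\|_F^2\le C's_p\delta^{2-q},$$
*where $C'$ depends only on $\gamma,C_0,K,M,q$.*

If $\mathbf B$ satisfies Conditions 2–3 and $s_p\ge3$, the laws $P_\sigma$ belong to the model class of Theorem 2.2. So for fixed $K$ and $s_p\ge3$, the best achievable normalized Frobenius loss rises from $O(T^{-(1-\gamma)(1-q/2)})$ to a constant as $\log p$ passes from $c_0T^\gamma$ to $2C_*T^\gamma$. The exponent $5+6/\gamma$ in the requirement of [16] can therefore be lowered to $1/\gamma$, and no method can lower it further. For $\gamma=1/2$, it falls from $17$ to $2$.

## 3 The example

### 3.1 A move-to-front chain on flags

Let $\mathbb V$ be the vector space over the field $\mathbb F_2$ with basis $e_1,e_2,\dots$. A *flag* is a chain of subspaces $V=(V_0\subset V_1\subset\cdots)$ with $\dim V_k=k$ and union $\mathbb V$. The *depth* of a vector is $d_V(v)=\min\{k:v\in V_k\}$. There are $2^{k-1}$ vectors of depth $k\ge1$.

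Let $D\ge1$ be a constant to be chosen. We take $T$ so large that $h\ge D$ and $(1+1/h)^{1/\gamma}\le21/20$. Define $\tau(0)=1$ and
$$\tau(m)=\min\big\{1,\ (h/m)^{1/\gamma}+(D/h)\,m^{1-1/\gamma}\big\},\qquad m\ge1.\tag{3.1}$$
Since $\gamma<1$, this sequence decreases to zero. Let $\kappa_1,\kappa_2,\dots$ be independent with $P(\kappa_u>m)=\tau(m)$. The sequence $m^{1/\gamma}\tau(m)$ is nondecreasing and $\tau(h)=1$. Hence, for $m\ge1$,
$$\kappa_u>h,\qquad\tau(5m)\ge5^{-1/\gamma}\tau(m),\qquad P(\kappa_u=m)\le\tau(m)/20.\tag{3.2}$$

Start from $V^{(0)}_k=\operatorname{span}(e_1,\dots,e_k)$. At step $u$, draw $x_u$ uniformly from the vectors of depth $\kappa_u$ in $V^{(u-1)}$. The members of the new flag $V^{(u)}$ are
$$\{0\}\quad\text{and}\quad V_k^{(u-1)}+\operatorname{span}(x_u),\quad k\ge0,\tag{3.3}$$
with the one repetition removed. Rule (3.3) is the update in Brown's vector space analogue of the move-to-front chain [4]. There the vector has a fixed distribution, whereas here it is chosen by its current depth.

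Independently of the chain, let $\varphi_1,\dots,\varphi_N$ be linear functionals on $\mathbb V$ whose values $\varphi_i(e_k)$ are independent fair bits. Define
$$W_{ti}=\big(\varphi_i(x_u):\ 2h(t-1)<u\le2h(t-1)+h\big),\qquad t\ge1.\tag{3.4}$$

The idea is as follows. Most $x_u$ are sums of recent vectors, so the vectors used up to time $T$ span a space of dimension only $O(T^\gamma)$. The spans of the past and the future then overlap heavily. However, neither side can tell which of its vectors are shared, and this keeps their maximal correlation small.

### 3.2 Gaussian observations

Read $W_{ti}$ as an integer in $\{0,\dots,2^h-1\}$. Let $\vartheta_{ti}$ be uniform on $(0,1)$, $\eta_{tl}\sim N(0,1)$ and $\mathbf f_t\sim N(\mathbf 0,I_K)$, all independent of each other and of $\mathbf W$. With $\Phi$ the standard normal distribution function, put
$$z_{ti}=\Phi^{-1}\Big(\frac{W_{ti}+\vartheta_{ti}}{2^h}\Big),\qquad\varepsilon_{ti}=z_{ti},\qquad\varepsilon_{t,N+\sigma(i)}=z_{ti}+\eta_{t,\sigma(i)}\qquad(i\le N).\tag{3.5}$$
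If $p$ is odd, the last coordinate is independent standard Gaussian white noise. We let $P_\sigma$ be the law of $(\mathbf B\mathbf f_t+\boldsymbol\varepsilon_t,\mathbf f_t)_t$.

## Appendices

## A Technical conditions

Let $\alpha(n)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$, where $A$ is determined by $(\mathbf y_t,\mathbf f_t)_{t\le0}$ and $A'$ by $(\mathbf y_t,\mathbf f_t)_{t\ge n}$. Fix $M\ge3$.

**Condition 1.** The process $(\mathbf y_t,\mathbf f_t)$ is strictly stationary, and $\alpha(n)\le\exp(-C_0n^\gamma)$ for all $n\ge1$.

**Condition 2.** All eigenvalues of $\mathbf B'\mathbf B$ are at least $p/M$, and $\|\boldsymbol\Sigma_\varepsilon\|_2\le M$.

**Condition 3.** $|\mathbf B|_\infty\le M$.

Conditions 1 and 3 are those of [16], where our $\gamma$ is called $\gamma_1$. Condition 2 expresses pervasiveness in terms of $\mathbf B$, as in [9], whereas [16] uses the eigenvalues of $\boldsymbol\Sigma$. By Weyl's inequality, our example also satisfies the latter version if $\mathbf B'\mathbf B/p$ is a fixed positive diagonal matrix.

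## B Proofs

In B.1–B.3, the constants $c,C,\theta$ depend only on $\gamma$, and not on $D$, $h$ or $N$.

Fix integers $s,\ell\ge0$. Steps up to $s$ form the past, the next $\ell$ steps form a gap, and the later steps form the future. Write $V=V^{(s)}$ and $H=V^{(s+\ell)}$, and let $\mathcal H$ be the history of the chain up to step $s+\ell$.

Call a future vector *new* if it is outside the span of the earlier future vectors. Let $w_1,w_2,\dots$ be the new vectors and $G_j=\operatorname{span}(w_1,\dots,w_j)$. Put $d_G(v)=\min\{j:v\in G_j\}$, with $\min\emptyset=\infty$. Let $\iota:\mathbb V\to\mathbb V$ be the linear injection with $\iota e_j=w_j$. The coordinate vector of a future $x_u$ is $\bar x_u=\iota^{-1}x_u$.

We use one symmetry repeatedly. Given two flags and a vector of the same depth in each, some automorphism of $\mathbb V$ carries the first flag and vector to the second. The transition rule commutes with automorphisms.

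### B.1 Lemma B.1 and its proof

**Lemma B.1.** *(a) The sequence $(\bar x_u)_{u>s+\ell}$ is independent of $(\mathcal H,\iota)$.*

*(b) Given $\mathcal H$, the law of $\iota z$ is the same for all $z$ of depth $j$ in $V^{(0)}$.*

*(c) Fix $k$ and put $U_i=\dim(H_k+G_i)$. Given $\mathcal H,w_1,\dots,w_i$, we have $U_{i+1}=U_i+1$ with probability $\tau(U_i)/\tau(i)$, and $U_{i+1}=U_i$ otherwise.*

*Proof.* Suppose that exactly $i$ new vectors have appeared. By (3.3), $G_i$ is the member of dimension $i$ of the current flag. The members below it are spans of the most recent future vectors, so their preimages under $\iota$ are determined by the coordinate vectors so far. The members above it are the spaces $H_k+G_i$, which are determined by $H$ and $w_1,\dots,w_i$.

With probability $1-\tau(i)$, the next depth is at most $i$. The next coordinate vector then has a law that depends only on the earlier coordinate vectors. With probability $\tau(i)>0$, the next depth exceeds $i$. The next coordinate vector is then $e_{i+1}$, and $w_{i+1}$ has a law that depends only on $H,w_1,\dots,w_i$. Thus there are infinitely many new vectors. Moreover, $(\bar x_u)$ and $(w_i)$ can be generated from independent sources of randomness, the former without reference to $\mathcal H$. This proves (a).

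Given $\mathcal H,w_1,\dots,w_{j-1}$, the law of $w_j$ is a mixture of uniform laws on sets of constant depth at least $j$ in the current flag. Each such set is invariant under translation by $G_{j-1}$. In (b), $\iota z$ equals $w_j$ plus a fixed combination of $w_1,\dots,w_{j-1}$, so it has the same conditional law as $w_j$.

Finally, $w_{i+1}\notin H_k+G_i$ exactly when its depth exceeds $U_i$. This depth has the law of $\kappa_1$ conditioned on $\kappa_1>i$, which gives (c). □

### B.2 Lemma B.2 and its proof

Given the past of the chain, let $\pi_{mj}$ be the probability that $d_G(v)=j$ for a vector $v$ with $d_V(v)=m$. By symmetry, it depends only on $m$, $j$ and $\ell$. The following lemma reduces the mixing of all $N$ coordinates to the motion of one vector.

**Lemma B.2.** *Let $g_-$ be a function of $\{\varphi_i(x_u):i\le N,\ u\le s\}$. Let $g_+$ be a function of finitely many of the $\varphi_i(x_u)$ with $u>s+\ell$. Then*
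$$|\operatorname{cov}(g_-,g_+)|\le(Eg_-^2)^{1/2}(Eg_+^2)^{1/2}\sum_{m,j\ge1}2^{(m-j)/2}\pi_{mj}.$$

*Proof.* For $\xi=(\xi_1,\dots,\xi_N)\in\mathbb V^N$, put $\chi_\xi=(-1)^{\sum_i\varphi_i(\xi_i)}$. These characters are orthonormal. Given the chain, we have finite expansions $g_\pm=\sum_\xi\hat g_\pm(\xi)\chi_\xi$, and $E\sum_\xi\hat g_\pm(\xi)^2=Eg_\pm^2$.

The coefficients $\hat g_-$ depend only on the past of the chain. In the future, $\varphi_i(x_u)=(\varphi_i\circ\iota)(\bar x_u)$. Hence $\hat g_+$ is supported on the tuples $\iota\zeta$ with $\zeta\in\mathbb V^N$, and $\hat g_+(\iota\zeta)$ depends only on $\zeta$ and $(\bar x_u)$. By Lemma B.1(a), $\hat g_-(0)$ and $\hat g_+(0)$ are independent. Therefore
$$\operatorname{cov}(g_-,g_+)=E\sum_{\xi\ne0}\hat g_-(\xi)\hat g_+(\xi).\tag{B.1}$$

For $\xi\ne0$, let $v(\xi)$ be its first nonzero component. Let $I_{mj}(\xi)$ be the indicator that $d_V(v(\xi))=m$ and $d_G(v(\xi))=j$. Conditioning on the past gives
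$$E\sum_{\xi\neq0}\hat g_-(\xi)^2I_{mj}(\xi)\le\pi_{mj}\,Eg_-^2.\tag{B.2}$$

The expected number of vectors $v$ with $d_V(v)=m$ and $d_G(v)=j$ is $2^{m-1}\pi_{mj}$. This number also equals $\sum_zP\{d_V(\iota z)=m\}$, summed over the $2^{j-1}$ vectors $z$ of depth $j$ in $V^{(0)}$. By Lemma B.1(b) the terms are equal, so each is $2^{m-j}\pi_{mj}$. Since $v(\iota\zeta)=\iota v(\zeta)$, Lemma B.1(a) yields
$$E\sum_{\xi\neq0}\hat g_+(\xi)^2I_{mj}(\xi)\le2^{m-j}\pi_{mj}\,Eg_+^2.\tag{B.3}$$

Split (B.1) according to $(m,j)$. The Cauchy–Schwarz inequality with (B.2) and (B.3) bounds each part, and summing gives the lemma. □

### B.3 Lemma B.3 and its proof

**Lemma B.3.** *There is $\theta\in(0,1/4]$ such that, for every integer $R\ge1$,*
$$\sum_{m,j\ge1}2^{(m-j)/2}\pi_{mj}\le C\big\{e^{-\ell\tau(R)/6}+R\,2^{-\theta R}\big\}.$$

*Proof.* We first follow a vector through the future. Condition on $\mathcal H$, and let $d_H(v)=k\geq1$. By symmetry, and since $|H_k\cap G_j|=2^{k+j-U_j}$,
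$$2^{(k-j)/2}P\{d_G(v)=j\}\le2^{(k-j)/2}\,2^{1-k}E|H_k\cap G_j|=2E\,2^{(k+j)/2-U_j}.$$

If $k>2j$, then $U_j\ge k$ bounds the last expectation by $2^{-(k+j)/6}$.

If $k\le2j$, then $U_j\ge j$ bounds it by $E\,2^{-(U_j-k)/2}$. Here $U_j-k$ counts the increments of $U_0,\dots,U_j$. For each of the $\lfloor j/2\rfloor$ indices $j/2\le i<j$, we have $U_i\le k+i\le5i$. By Lemma B.1(c) and (3.2), an increment then has conditional probability at least $5^{-1/\gamma}$. The expectation is thus at most $(1-5^{-1/\gamma}/4)^{\lfloor j/2\rfloor}$.

In both cases the bound is at most $Ce^{-c(k+j)}$. Summing over $j$ gives, for some $\theta\in(0,1/4]$,
$$\sum_j2^{(k-j)/2}P\{d_G(v)=j\mid\mathcal H\}\le C2^{-\theta k}.\tag{B.4}$$

Next we follow the vector through the gap. Let $d_V(v)=m$, and let $X_u$ be the depth of $v$ in $V^{(s+u)}$. Suppose that $X_u=k$, and that the next vector $x$ has depth $\kappa$. By (3.3):

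- if $\kappa<k$, then $X_{u+1}=k$;
- if $\kappa>k$, then $X_{u+1}=k+1$;
- if $\kappa=k$, then $v+x$ is uniform on $V^{(s+u)}_{k-1}$, and $X_{u+1}$ is one plus the depth of $v+x$ in $V^{(s+u)}$.

In the last case the drop $k-X_{u+1}$ is at least $l$ with probability at most $2^{-l}$. Put $\beta=1/2+\theta\le3/4$. The conditional mean of $2^{\beta(k-X_{u+1})}$ in that case is at most $1/(2-2^\beta)<3.15$. Using (3.2), we get
$$E\big(2^{-\beta(X_{u+1}-k)}\mid X_u=k\big)\le1-(1-2^{-1/2})\tau(k)+\frac{2.15}{20}\tau(k)\le1-\frac{\tau(k)}6.\tag{B.5}$$
The same holds given the whole history, so $2^{-\beta X_u}$ is a supermartingale. By (B.4),
$$\sum_j2^{(m-j)/2}\pi_{mj}\le C\,2^{m/2}E\,2^{-\beta X_\ell}.$$

Let $\nu$ be the first $u\geq0$ with $X_u\ge R$. Iterating (B.5) gives
$$2^{m/2}E\big(2^{-\beta X_\ell};\,\nu>\ell\big)\le2^{-\theta m}e^{-\ell\tau(R)/6}.$$
Upward steps have size one, so $X_\nu=\max(m,R)$. Optional stopping gives
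$$2^{m/2}E\big(2^{-\beta X_\ell};\,\nu\le\ell\big)\le2^{m/2-\beta\max(m,R)}\le2^{-\theta\max(m,R)}.$$
Summing these two bounds over $m$ completes the proof. □

### B.4 Proof of Proposition 2.1

Every $V^{(s)}$ is the image of $V^{(0)}$ under an automorphism determined by the past. The law of $(\varphi_i)$ is invariant under automorphisms. Hence (3.4) is stationary, and it extends to $t\in\mathbb Z$ by Kolmogorov's theorem.

By (3.3), the span of the last $h$ vectors, or of all vectors if there are fewer, is a member of the current flag of dimension at most $h$. Since $\kappa_u>h$, any $h$ consecutive vectors are linearly independent. This proves (a).

Times $t$ and $t+n$ are separated by $\ell=2hn-h\ge hn$ steps. Take $R=\lceil(Dn)^\gamma\rceil$. Since $h\ge D$, (3.1) gives
$$\ell\tau(R)\ge Dn\,R^{1-1/\gamma}\ge2^{1-1/\gamma}(Dn)^\gamma.$$
Functions of finitely many times are dense in $L^2$. Lemmas B.2 and B.3, applied to centered functions, therefore give $\rho(n)\le C\exp\{-c(Dn)^\gamma\}$, with $c,C$ depending only on $\gamma$. Choosing $D=D(\gamma,C_0)$ large proves (b).

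Let $r$ be the dimension of the span of $x_1,\dots,x_{2hT}$. Given the chain, the $N$ paths are the images of independent uniform functionals on this span under one linear map. They are thus independent and uniform on its range $\mathcal C$, and $|\mathcal C|\le2^r$.

The span grows at step $u$ only if $\kappa_u$ exceeds its dimension. With $R_0=\lceil T^\gamma\rceil$, it follows that $r\le R_0+J$, where $J=\#\{u\le2hT:\kappa_u>R_0\}$ is binomial. For large $T$,
$$EJ\le2h^{1+1/\gamma}+2DT^\gamma\le3DT^\gamma.$$
Since $Ee^J\le e^{2EJ}$, we have $P\{J>(6D+1)T^\gamma\}\le e^{-T^\gamma}$. This proves (c) with $C_1=6D+3$. □

### B.5 Proof of Theorem 2.1

By Proposition 2.1(a), $(z_{t1},\dots,z_{tN})$ is standard Gaussian for each $t$. Hence (3.5) satisfies (2.1) with $\boldsymbol\Omega_\varepsilon=\boldsymbol\Omega_\sigma$. Given $\mathbf W$, the vectors $(\mathbf y_t,\mathbf f_t)$ are independent, and the law of the $t$th depends only on $\mathbf W_t$. So the covariance of a past and a future event equals the covariance of their conditional probabilities given $\mathbf W$. Proposition 2.1(b) now gives Condition 1.

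Set $C_*=3C_1$ and $L=p\exp(-2C_1T^\gamma)$. For large $T$ we have $L\ge4T^3$. Call $i'\ne i$ a *twin* of $i$ if $W_{ti'}=W_{ti}$ for all $1\le t\le T$. Call $i$ *good* if it has at least $L$ twins and all $T$ intervals $2^{-h}[W_{ti},W_{ti}+1]$ lie in $[T^{-2},1-T^{-2}]$.

The second requirement fails with probability at most $3/T$. If $|\mathcal C|\le\exp(C_1T^\gamma)$, the number of twins is conditionally binomial with mean $\mu=(N-1)/|\mathcal C|\ge2L$. By Chebyshev's inequality it is below $L$ with probability at most $4/\mu\le1/T$. With Proposition 2.1(c), this gives
$$P(i\text{ is not good})\le5/T.\tag{B.6}$$

Write $\mathbf z_i=(z_{1i},\dots,z_{Ti})'$. On $[T^{-2},1-T^{-2}]$ the derivative of $\Phi^{-1}$ is at most $2T^2$. If $i$ is good and $i'$ is its twin, then
$$\|\mathbf z_i-\mathbf z_{i'}\|_2\le2T^{5/2}2^{-h}\le1/T.$$

Let $\mathcal G$ be generated by all variables except $\sigma$ and the $\eta_{tl}$. Given $\mathcal G$ and $\sigma$, coordinates $N+1,\dots,2N$ of the sample form a Gaussian array with identity covariance, and the rest of the data is fixed. Exchanging $\sigma(i)$ and $\sigma(i')$ moves the mean of this array by $\sqrt2\|\mathbf z_i-\mathbf z_{i'}\|_2$. It therefore changes the conditional law of the data by at most $1/T$ in total variation. The exchange also preserves the uniform law of $\sigma$. So, for any estimated edge set $\widehat{\mathcal E}$,
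$$P\big(\{i,N+\sigma(i)\}\in\widehat{\mathcal E}\mid\mathcal G\big)\le P\big(\{i,N+\sigma(i')\}\in\widehat{\mathcal E}\mid\mathcal G\big)+1/T.$$

Average this inequality over the twins $i'$. Since their images $\sigma(i')$ are distinct, the right side becomes at most
$$L^{-1}E\big(\#\{l\le N:\{i,N+l\}\in\widehat{\mathcal E}\}\mid\mathcal G\big)+1/T.$$
Now sum over $i$ and use (B.6). With $\mathcal E_\sigma$ the true edge set, we obtain
$$E|\widehat{\mathcal E}\cap\mathcal E_\sigma|\le L^{-1}E|\widehat{\mathcal E}|+6N/T.\tag{B.7}$$
We have $1-\mathrm{FN}=|\widehat{\mathcal E}\cap\mathcal E_\sigma|/N$ and $|\widehat{\mathcal E}|\le N+\mathrm{FP}\cdot p^2/2$. As $p^2/(2NL)\le\exp(C_*T^\gamma)$, (2.6) follows.

For (2.4), consider the block of entries $(i,N+l)$ with $i,l\le N$. In $-\boldsymbol\Omega_\sigma$ this block is the permutation matrix of $\sigma$. Let $\mathbf A$ be the same block of $-\widehat{\boldsymbol\Omega}_\varepsilon$ with its entries clipped to $[0,1]$; clipping does not increase the error. If $\|\mathbf A\|_F^2>4N$, the squared error on the block is at least $N$, and we reset $\mathbf A$ to zero. In either case the squared error of $\widehat{\boldsymbol\Omega}_\varepsilon$ on the block is at least $N-2S$, where $S=\sum_iA_{i,\sigma(i)}\ge0$.

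At most $4NT^2$ entries of $\mathbf A$ exceed $1/T$. Applying (B.7) to these entries gives
$$ES\le N/T+4NT^2/L+6N/T\le8N/T.$$
The transposed block gives a variable $S'$ with the same properties. Thus
$$\big(1-p^{-1}\|\widehat{\boldsymbol\Omega}_\varepsilon-\boldsymbol\Omega_\varepsilon\|_F^2\big)_+\le\frac{1+2S+2S'}p,$$
and (2.4) follows on taking expectations.

Finally, $x\mapsto(1-x^2)_+$ is $2$-Lipschitz. Applying (2.4) to $\widehat{\boldsymbol\Omega}$ and using (2.2) gives (2.5). □

### B.6 Proof of Proposition 2.2

Davydov's inequality [8] bounds the covariance of two variables separated by lag $n$ by an absolute constant times $\alpha(n)^{1/2}$ times the product of their $L^4$ norms. So under Condition 1, when the variances of the $y_{ti}$ are bounded,
$$\operatorname{var}\Big(m^{-1}\sum_{t=1}^my_{ti}y_{tj}\Big)\le C/m\qquad\text{for all }i,j,m.\tag{B.8}$$

Fix $i$. Put $\mathbf v_l=\mathbf Y_{N+l}/\|\mathbf Y_{N+l}\|_2$ and $S_l=T^{-1/2}\mathbf Y_i'\mathbf v_l$. By (B.8), $S_{\sigma(i)}\to1/\sqrt2$ in probability, uniformly in $i$.

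Fix an integer $b\geq1$, and let $\bar y_t$ be $y_{ti}$ clipped to $[-b,b]$. Put $m_t=E(\bar y_t\mid y_{ui},\,u\le t-b)$ and $d_t=\bar y_t-m_t$. Then $Em_t^2=\operatorname{cov}(\bar y_t,m_t)\le4b^2\alpha(b)$. Hence $E(y_{ti}-d_t)^2\le\epsilon_b$, where $\epsilon_b$ depends only on $b,\gamma,C_0$ and tends to zero as $b\to\infty$. By Markov's inequality, $\mathbf d=(d_1,\dots,d_T)'$ satisfies
$$P\big(\|\mathbf Y_i-\mathbf d\|_2>\sqrt T/4\big)\le16\epsilon_b.$$

Along each residue class modulo $b$, the $d_t$ are martingale differences bounded by $2b$. For $l\ne\sigma(i)$, the unit vector $\mathbf v_l$ is independent of the process $(y_{ti})_t$. Azuma's inequality, applied to each class, gives
$$P\big(\mathbf d'\mathbf v_l>\sqrt T/4\big)\le b\exp\{-T/(128b^4)\}.$$
Therefore
$$P\Big(\max_{l\ne\sigma(i)}S_l>1/2\Big)\le16\epsilon_b+pb\exp\{-T/(128b^4)\}.$$
Letting $T\to\infty$ and then $b\to\infty$ completes the proof. □

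### B.7 Proof of Lemma 2.1

The blocks occupy at most $T/2$ times. Since $\gamma<1$, the gaps occupy
$$\sum_{k=1}^{k_0}2^{k_0-k}a_k\le C2^{k_0/\gamma}\le C(\log p)^{1/\gamma}$$
times, which is at most $T/2$ if $c_0$ is small. So the pattern fits. For large $T$, each block has length at least $T/(96\log p)$.

Fix $(i,j)$, and call a block *bad* if its average differs from $\Sigma_{ij}$ by more than $C\delta$. By (B.8), we may choose $C$ so that this has probability at most $1/10$. Let $Z_k$ count the bad blocks in a pattern of level $k$, and put $\psi_k=Ee^{Z_k}\ge1$.

Two variables with values in $[0,b]$ and separated by lag $n$ have covariance at most $b^2\alpha(n)$, as is seen by integrating over their level sets. By stationarity,
$$\psi_k\le\psi_{k-1}^2+e^{2^k}\alpha(a_k)\le\psi_{k-1}^2(1+e^{-4}).$$
It follows that $2^{-k_0}\log\psi_{k_0}\le(e-1)/10+e^{-4}<1/4$. Thus
$$P(Z_{k_0}\ge2^{k_0-1})\le\exp(-2^{k_0}/4)\le p^{-3}.$$
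A union bound gives $|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma|_\infty\le C\delta$ with probability at least $1-1/p$. We work on this event.

Put $\mathbf L=\mathbf B\mathbf B'$. Since $p^{-1/2}\le\delta$, Conditions 2–3 give, for every coordinate vector $\mathbf e_i$,
$$\|\widetilde{\boldsymbol\Sigma}-\mathbf L\|_2\le Cp\delta,\qquad\|(\widetilde{\boldsymbol\Sigma}-\mathbf L)\mathbf e_i\|_2\le C\sqrt p\,\delta,\qquad\|\mathbf L\mathbf e_i\|_2\le C\sqrt p.\tag{B.9}$$
Also $\delta^2\le c_0T^{\gamma-1}\to0$. By Weyl's inequality, for large $T$ the top $K$ eigenvalues of $\widetilde{\boldsymbol\Sigma}$ are at least $p/(2M)$, and the others are at most $Cp\delta$ in absolute value. Hence $\widetilde{\mathbf L}$ has rank $K$ and $\|\widetilde{\mathbf L}-\mathbf L\|_2\le Cp\delta$.

The perturbation bound for pseudo-inverses [15] states that
$$\|\widetilde{\mathbf L}^+-\mathbf L^+\|_2\le2\max\big(\|\widetilde{\mathbf L}^+\|_2^2,\|\mathbf L^+\|_2^2\big)\|\widetilde{\mathbf L}-\mathbf L\|_2.$$
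Both pseudo-inverses have norm at most $2M/p$, so the right side is at most $C\delta/p$. Now compare $\widetilde{\mathbf L}=\widetilde{\boldsymbol\Sigma}\widetilde{\mathbf L}^+\widetilde{\boldsymbol\Sigma}$ with $\mathbf L=\mathbf L\mathbf L^+\mathbf L$, changing one factor at a time. By (B.9), each change alters every entry by at most $C\delta$. So $|\widetilde{\mathbf L}-\mathbf L|_\infty\le C\delta$, and the lemma follows. □

### B.8 Proof of Theorem 2.2

We repeat the deterministic argument of [5], which does not need $\widetilde{\boldsymbol\Sigma}_\varepsilon$ to be positive semidefinite. On the event of Lemma 2.1, $\boldsymbol\Omega_\varepsilon$ is feasible for (2.3). The problem separates by columns. Hence the columns $\mathbf a_j$ of the solution and $\boldsymbol\omega_j$ of $\boldsymbol\Omega_\varepsilon$ satisfy $|\mathbf a_j|_1\le|\boldsymbol\omega_j|_1\le M$ and
$$|\mathbf a_j-\boldsymbol\omega_j|_\infty=|\boldsymbol\Omega_\varepsilon(\boldsymbol\Sigma_\varepsilon\mathbf a_j-\mathbf e_j)|_\infty\le2M\lambda=:b.$$
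Symmetrization preserves both inequalities.

Let $\boldsymbol\Delta$ be the $j$th column of $\widetilde{\boldsymbol\Omega}_\varepsilon-\boldsymbol\Omega_\varepsilon$, and let $J=\{i:|\omega_{ij}|>b\}$. Then $|J|\le s_pb^{-q}$, and the comparison of $\ell_1$ norms gives
$$|\boldsymbol\Delta|_1\le2\sum_{i\in J}|\Delta_i|+2\sum_{i\notin J}|\omega_{ij}|\le4s_pb^{1-q},\qquad\|\boldsymbol\Delta\|_2^2\le4s_pb^{2-q}.$$
The spectral norm of a symmetric matrix is at most its largest absolute column sum, so the three bounds for $\boldsymbol\Omega_\varepsilon$ follow. The bound for $\boldsymbol\Omega$ follows from (2.2) and $1/p\le\delta^2$. □
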